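\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vu}{\overline{v}}

\title{\textsc{Finite-sample and minimax confidence sets for mixture order under misspecification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Gaussian mixture only approximates the data distribution, its optimal order is the smallest number of components giving the best Kullback--Leibler fit. Casa and Ferrari proposed a confidence set for this order, with an asymptotic coverage guarantee for univariate data under uniqueness and nonsingularity conditions. We show that a penalized likelihood ratio set covers the optimal order at all sample sizes simultaneously, in any dimension, for every distribution with a finite second moment. We also bound the largest Kullback--Leibler loss among the retained orders. Without knowledge of the tails, the set attains the minimax rate for this loss over classes ranging from barely more than two moments to sub-Gaussian. For univariate or spherical components and tails heavier than Gaussian, we obtain the exact minimax constant.
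\end{abstract}
\smallskip
\noindent\textbf{Keywords:} Finite mixture models, order selection, model selection confidence sets, misspecification, finite-sample coverage, minimax optimality.

\section{Introduction}\label{sec:intro}

Gaussian mixtures are routinely fitted to data that they did not generate. There is then no true number of components, and the natural target is the smallest candidate order $k_0$ that minimizes the Kullback--Leibler (KL) divergence from the data distribution. Penalized likelihood gives a point estimate of the order \citep{leroux,keribin}, but does not say which other orders are compatible with the data. Following \citet{ferrari} and \citet{zheng}, \citet{casa} answer this question with a Model Selection Confidence Set (MSCS) based on the statistic of \citet{vuong}. Their Theorem~1 gives asymptotic coverage of $k_0$ at a fixed univariate distribution. It assumes a positive density with four moments (C1), compact parameter spaces (C2), a unique interior pseudo-true parameter at every order (C3), nonsingular information at every order (C4), and a penalty of order $o_p(\sqrt n)$ (C5).

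The finite-sample guarantees that we know of for the order concern correctly specified models. They include the lower confidence bounds of \citet{wasserman} and \citet{nguyen}, the repro samples method of \citet{xie}, and the model confidence sets of \citet{tse}. The same is true of the optimality results of \citet{shi} and \citet{gassiat} for Gaussian location mixtures. Under misspecification, \citet{park} and \citet{takatsu} construct confidence sets for general projections and risk minimizers. For the KL projection, their guarantees require conditions on the log-likelihood ratio or involve a remainder term.

This paper gives a finite-sample guarantee for $k_0$ under arbitrary misspecification, and determines how informative a set with such a guarantee can be. Theorem~\ref{thm:cov} establishes coverage, simultaneously in $n$, for any family of components and without C1--C4. For Gaussian components with bounded parameters, it provides an explicit penalty of order $\log n$. Theorem~\ref{thm:res} bounds the KL loss of every retained order, and Theorem~\ref{thm:minimax} shows that the bound is optimal. For example, take univariate components with variances in $[\vl,\vu]$ and data with fourth moment at most $B$. The smallest loss that a set of level $1-\alpha$ can guarantee with probability $1-\beta$ is then
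\begin{equation}\label{eq:headline}
\{1+o(1)\}\,\frac12\Big(\frac1{\vl}-\frac1{\vu}\Big)\sqrt{\frac Bn\log\frac{1-\alpha}{\beta}} .
\end{equation}

The coverage argument builds on \citet[Section~7]{wasserman}, who note that likelihood ratio inference remains valid for the KL projection on a convex class; see also \citet{li}. Mixtures of a given order are not convex. However, if one more component brings no improvement, the gradient argument of \citet{lindsay} and \citet{leroux} yields the same inequality as convexity would. The comparison of maximized and integrated likelihoods is familiar from order estimation \citep{chambaz}, and we carry it out by the shrinkage argument of \citet{blum}. To bound the loss we use midpoints of densities and an offset maximal inequality, ideas taken from aggregation \citep{audibert,liang}. The main additional step is to discretize each level of the log-likelihood ratio at its own accuracy, which avoids a logarithmic factor and gives access to the exact constant. The lower bound hides a small mass far from the origin, as in \citet{bahadur} and \citet{devroye}.

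\section{Confidence set construction}\label{sec:construction}

Let $X_1,X_2,\dots$ be i.i.d.\ copies of $X\sim P$ in $\mathbb R^d$. We write $Pu=\int u\,dP$, and $P_n$ is the empirical distribution of the first $n$ observations. The symbols $\mathbb P$ and $\mathbb E$ refer to the sample. Given a family of strictly positive component densities, let $\M_k$ be the set of its mixtures with at most $k$ components. The candidate orders are $\mathcal K=\{1,\dots,K\}$, with $K\ge2$. Assume that $P\log f$ exists in $[-\infty,\infty)$ for $f\in\M_K$ and that
\[
L_k=\sup_{f\in\M_k}P\log f
\]
is finite for $k\in\mathcal K$. The loss of order $k$ and the optimal order are
\[
\Delta_k=L_K-L_k,\qquad k_0=\min\{k\in\mathcal K:\Delta_k=0\}.
\]
When $P$ has a density with finite entropy, $\Delta_k=\mathrm{KL}(k)-\min_{l}\mathrm{KL}(l)$ in the notation of \citet{casa}, so $k_0$ is their target.

Put $\ell_n(k)=\sup_{f\in\M_k}\sum_{i\le n}\log f(X_i)$ and $\Lambda(l,k)=\ell_n(l)-\ell_n(k)$. For a prior $\Pi$ on finite mixtures, with $(g,x)\mapsto g(x)$ measurable, and for $0<\alpha<1$, define
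\begin{equation}\label{eq:bayes}
\Gamma_n^\Pi=\{k\in\mathcal K:\ell_n(k)\ge\log(\alpha m_n)\}\cup\{K\},\qquad m_n=\int\prod_{i\le n}g(X_i)\,d\Pi(g).
\end{equation}

The integral can be avoided in what we call the \emph{Gaussian model}. Its components are the Gaussian densities whose mean $\mu$ and precision matrix $A$ belong to
\[
\Psi=\{(\mu,A):|\mu|\le M,\ \vu^{-1}I\preceq A\preceq\vl^{-1}I\},\qquad M>0,\quad 0<\vl<\vu<\infty .
\]
We also allow the \emph{spherical} version, in which $A$ is restricted to multiples of $I$. The two versions coincide for $d=1$. The weights range over the closed simplex, so the parameter space $\Theta_k$ of $\M_k$ is compact and convex. Its dimension is denoted by $p_k$, and $p_k=3k-1$ for $d=1$. In this model we assume only that $P|X|^2<\infty$, which makes every $L_k$ finite and attained.

The penalty is
\begin{equation}\label{eq:penalty}
\delta_n(l)=p_l\log\Big\{1+n+\sum_{i\le n}b(X_i)\Big\}+l+1,\qquad b(x)=\frac{d\,\vu+(|x|+3M)^2}{2\vl}.
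\end{equation}
Let the reference order $\hat k$ maximize $\ell_n(l)-\delta_n(l)$ over $1\le l\le 2K$. Our MSCS is
\begin{equation}\label{eq:mscs}
\hat\Gamma_n=\big\{k\in\mathcal K:\Lambda(\hat k,k)-\delta_n(\hat k)\le\log(1/\alpha)\big\}\cup\{K\}.
\end{equation}
It needs neither sample splitting nor a variance estimate. The reference may have up to $2K$ components, so that it competes with the midpoint of any two candidate densities. Since $\ell_n(k)$ is nondecreasing in $k$, the set is an interval $\{\hat k_L,\dots,K\}$.

\section{Finite-sample coverage of the MSCS}\label{sec:coverage}

The first result shows that both sets contain $k_0$ along the whole sequence of samples.

\begin{theorem}\label{thm:cov}
\emph{(i)} For any component family and any prior $\Pi$, with probability at least $1-\alpha$ we have $k_0\in\Gamma_n^\Pi$ for all $n\ge1$.

\emph{(ii)} In the Gaussian model, for every $P$ with $P|X|^2<\infty$,
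\[
\mathbb P\big(k_0\in\hat\Gamma_n\text{ for all }n\ge1\big)\ge1-\alpha .
\]
This remains true if $\hat k$ is replaced by any data-dependent order.
\end{theorem}

\begin{proof}
Both sets contain $K$, so assume that $k=k_0<K$. Then $L_{k+1}=L_k$.

(i) Choose $f_j\in\M_k$ with $\eta_j=L_k-P\log f_j$ finite and tending to zero. For a component $\phi$ and $u>0$, the density $(f_j+u\phi)/(1+u)$ lies in $\M_{k+1}$. Hence
\begin{equation}\label{eq:plateau}
P\log(1+u\phi/f_j)\le\eta_j+\log(1+u)\le\eta_j+u .
\end{equation}
Since $1+\sum_l a_l\le\prod_l(1+a_l)$ for $a_l\ge0$, it follows that $P\log(1+ug/f_j)\le k\eta_j+u$ for all $g\in\M_k$. Apply this to $Y=f_i/f_j$ and to $1/Y$, and use
\[
(1+uY)(1+u/Y)\ge1+2u+u(\log Y)^2 .
\]
For every $\epsilon>0$ we obtain
\[
P(|\log Y|>\epsilon)\le\frac{2u-\log(1+2u)+k(\eta_i+\eta_j)}{\log\{1+u\epsilon^2/(1+2u)\}} .
\]
Letting $i,j\to\infty$ and then $u\to0$ shows that $(\log f_j)$ is Cauchy in $P$-probability. A subsequence of $(f_j)$ therefore converges $P$-almost surely to a positive finite function $f^*$, and almost surely
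\begin{equation}\label{eq:fstar}
\sum_{i\le n}\log f^*(X_i)\le\ell_n(k_0)\qquad\text{for all }n .
\end{equation}
Fatou's lemma in \eqref{eq:plateau} gives $P\log(1+u\phi/f^*)\le u$. Dividing by $u$ and letting $u\downarrow0$ gives $P(\phi/f^*)\le1$. By linearity,
\begin{equation}\label{eq:evalue}
P(g/f^*)\le1\qquad\text{for every finite mixture }g .
\end{equation}
Thus $E_n=m_n/\prod_{i\le n}f^*(X_i)$ is a nonnegative supermartingale with $E_0=1$. By Ville's maximal inequality, $E_n<1/\alpha$ for all $n$ with probability at least $1-\alpha$. Together with \eqref{eq:fstar}, this proves (i).

(ii) Let $\Pi$ give mass $2^{-l}$ to order $l\ge1$ and be uniform on $\Theta_l$. Along a segment in $\Psi$ parametrized by $[0,1]$, the derivative of the Gaussian log-density is
\[
\tfrac12\operatorname{tr}(A^{-1}\dot A)-\tfrac12(x-\mu)^\top\dot A(x-\mu)+\dot\mu^\top A(x-\mu).
\]
Since $\|\dot A\|\le1/\vl$ in operator norm and $|\dot\mu|\le2M$, its absolute value is at most $b(x)$.

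Write $f(\cdot\,;\theta)$ for the mixture with parameter $\theta$, and let $\hat\theta$ maximize the likelihood over $\Theta_l$. Put $N=n+\sum_{i\le n}b(X_i)$ and $t=1/(1+N)$. The set $(1-t)\hat\theta+t\Theta_l$ has prior mass $2^{-l}t^{p_l}$. Each $\theta$ in it satisfies
\[
f(x;\theta)\ge(1-t)e^{-tb(x)}f(x;\hat\theta)\ge e^{-\{1+b(x)\}/N}f(x;\hat\theta),
\]
so its log-likelihood is at least $\ell_n(l)-1$. Therefore $\log m_n\ge\ell_n(l)-\delta_n(l)$ for every $l$. This gives $\Gamma_n^\Pi\subseteq\hat\Gamma_n$ for any choice of $\hat k$, and (ii) follows from (i).
\end{proof}

The theorem also applies to the studentized set of \citet{casa}. Take any reference $\hat k\in\mathcal K$, any $\alpha\le1/2$, and the penalty $\delta_n(\hat k)+\log(1/\alpha)$, which is $O_p(\log n)$ and so satisfies C5. If $k_0<K$, the numerator of their statistic at $k_0$ is negative whenever $E_n<1/\alpha$. If $k_0=K$, it is always negative. With this penalty, their set therefore has the coverage stated in (ii). In the same way, \eqref{eq:fstar} and \eqref{eq:evalue} show that the split likelihood ratio bound of \citet{nguyen}, stopped at $K$, remains valid for $k_0$ under misspecification.

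Removing C3 changes the scope of the result. If $k_0<K$, splitting one component of an optimal mixture into two identical copies gives a continuum of maximizers at order $k_0+1$. So C3 forces $k_0=K$, even if the weights are bounded below by a constant no larger than $1/(2K)$. Theorem~\ref{thm:cov} covers all values of $k_0$.

The one-sided shape of \eqref{eq:mscs} is unavoidable, for the reason given by \citet{donoho}. Let $P$ have a density in $\M_K$ and let $k_0<l\le K$. Adding $l-k_0$ new Gaussian components of total weight $\epsilon$ gives a distribution of optimal order $l$, because finite Gaussian mixtures are identifiable \citep{yakowitz}. Letting $\epsilon\to0$ shows that any set with coverage $1-\alpha$ at all these distributions contains $l$ with probability at least $1-\alpha$ under $P$. Valid sets should thus be compared through the losses of the orders they retain.

\section{Minimax optimality of the MSCS}\label{sec:optimality}

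From now on we work in the Gaussian model. The letter $C$ denotes constants that depend only on $\Psi$ and $K$ and may change between occurrences. Put
\[
\kappa=\frac12\Big(\frac1{\vl}-\frac1{\vu}\Big).
\]
Bounding the largest and smallest component densities shows that any two mixtures satisfy
\begin{equation}\label{eq:envelope}
|\log\{g(x)/f(x)\}|\le\kappa|x|^2+C(1+|x|)\le C_0\max(1,|x|^2),
\end{equation}
where we fix $C_0\ge4$. The tail of $P$ enters through
\[
S_P(\epsilon)=\int_0^\epsilon Q(u)\,du,\qquad Q(u)=\inf\{t\ge0:P(|X|^2>t)\le u\}.
\]
This is the part of the second moment carried by the outermost fraction $\epsilon$ of the distribution. In particular, $P(|X|^21_G)\le S_P(\epsilon)$ whenever $P(G)\le\epsilon$.

\begin{theorem}\label{thm:res}
For each $\beta\in(0,1)$ there is a constant $C_\beta$, depending only on $\Psi$, $K$ and $\beta$, such that for all $P$ with $P|X|^2<\infty$, all $n\ge2$ and all $\alpha\in(0,1)$,
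\begin{equation}\label{eq:res}
\max_{k\in\hat\Gamma_n}\Delta_k\le C_\beta\Big\{S_P(1/n)+\frac{\log(n/\alpha)}n\Big\}
\end{equation}
with probability at least $1-\beta$.
\end{theorem}

The proof rests on the following lemma, whose truncation level $T$ will be used again for the exact constant. Fix $g^*\in\M_K$ attaining $L_K$, let $\hat f_k$ attain $\ell_n(k)$, and put $W_k=\log(g^*/\hat f_k)$. Integrals with respect to $P$ treat $W_k$ as a fixed function.

\begin{lemma}\label{lem:main}
Let $n\ge2$, $R\ge1$, $U=C_0R^2$ and $4\le T\le U$. There is a random variable $\Xi\ge0$ with
\[
\mathbb E\,\Xi\le C\{T\log(eU/T)+\log n\}/n
\]
such that, on the event $\mathcal E_R=\{\max_{i\le n}|X_i|\le R\}$, every $k\in\hat\Gamma_n$ with $k<K$ satisfies
\begin{align}
\Lambda(2K,k)&\le D:=C\log(nR)+\log(1/\alpha),\label{eq:D}\\
\Delta_k&\le 2D/n+2\Xi+P\big[(W_k)_+1\{W_k>T\text{ or }|X|>R\}\big].\label{eq:master}
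\end{align}
\end{lemma}

\begin{proof}
For $f\in\M_K$ let $w_f=\log(g^*/f)\,1\{|x|\le R\}$. Define
\[
z(w)=\log\frac{1+e^w}2=\frac w2+\log\cosh\frac w2 .
\]
We first construct $\Xi$ such that
\begin{equation}\label{eq:dev}
\tfrac12P\min(w_f,T)\le P_nz(w_f)+\Xi\qquad\text{for all }f\in\M_K .
\end{equation}

\emph{Step 1: nets.} For $0<\eta\le U$, the functions $w_f$ have an $\eta$-net $\mathcal N_\eta$ in supremum norm with
\begin{equation}\label{eq:net}
\log(1+|\mathcal N_\eta|)\le C\log(eU/\eta).
\end{equation}
To see this, modify $f$ three times, without renormalizing. First, raise every weight below $\pi_0=e^{-U}\min(\eta,1)/(3K)$ to $\pi_0$. On $|x|\le R$ each component is at most $e^Uf$ by \eqref{eq:envelope}, so $\log f$ changes there by at most $\eta/3$. Second, round the logarithms of the weights to multiples of $\eta/3$. This changes $\log f$ by at most $\eta/3$ and leaves at most $2+3\log(1/\pi_0)/\eta\le C(U/\eta)^2$ values for each weight. Third, on $|x|\le R$ the component log-densities are $CU$-Lipschitz in $(\mu,A)$. Moving these parameters to a grid of at most $(CU/\eta)^{p_1}$ points thus costs a further $\eta/3$. Counting the resulting functions gives \eqref{eq:net}.

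\emph{Step 2: a maximal inequality.} Let $\mathcal Z$ be a finite set of bounded functions $\zeta\ge-1$, and let $0<\lambda\le1$. Put $Y_\zeta=P\zeta-\lambda P\zeta^2-P_n\zeta$. The bound $e^x\le1+x+x^2$ for $x\le1$ gives $\mathbb Ee^{\lambda nY_\zeta}\le1$. By Jensen's inequality,
\begin{equation}\label{eq:max}
\mathbb E\max_{\zeta\in\mathcal Z}(Y_\zeta)_+\le\frac{\log(1+|\mathcal Z|)}{\lambda n}.
\end{equation}

\emph{Step 3: moderate values of $w_f$.} Let $z_3(w)=z(\min(w,3))$, which takes values in $(-\log2,3)$. There is a numerical constant $c_0\in(0,1)$ such that
\[
z_3(w)-c_0z_3(w)^2\ge\tfrac12\min(w,4)\qquad\text{for all }w\in\mathbb R .
\]
For $w\le3$ this holds because $|z(w)|\le\min(|w|,3)$, while $\log\cosh(w/2)$ is at least a constant multiple of $\min(w^2,9)$. For $w>3$ it holds because $z(3)>2$. Apply \eqref{eq:max} with $\lambda=c_0$ to the functions $z_3(w')$, $w'\in\mathcal N_{1/n}$. Both $z_3$ and $\min(\cdot,4)$ are $1$-Lipschitz, so there is $\Xi_0\ge0$ such that, for all $f$,
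\begin{equation}\label{eq:small}
\tfrac12P\min(w_f,4)\le P_nz_3(w_f)+\Xi_0,\qquad\mathbb E\,\Xi_0\le C\log(enU)/n .
\end{equation}

\emph{Step 4: large values of $w_f$.} For $3\le y\le T$, let $\eta(y)$ be the integer power of $2$ in $(y/12,y/6]$. If $w'\in\mathcal N_{\eta(y)}$ approximates $w_f$, then
\[
\{w_f>4y/3\}\subseteq\{w'>7y/6\}\subseteq\{w_f>y\}.
\]
Hence $P_n(w_f>y)\ge\frac34P(w_f>4y/3)-\xi(y)$ for all $f$, where
\[
\xi(y)=\max_{w'\in\mathcal N_{\eta(y)}}\big\{\tfrac34P(w'>7y/6)-P_n(w'>7y/6)\big\}_+ .
\]
By \eqref{eq:net}, and by \eqref{eq:max} for indicators with $\lambda=1/4$, we have $\mathbb E\,\xi(y)\le C\log(eU/y)/n$. So $\Xi_1=\int_3^T\xi(y)\,dy$ has mean at most $CT\log(eU/T)/n$. Integrating over $y\in[3,T]$ gives
\begin{equation}\label{eq:large}
P_n(w_f-3)_+\ge\frac9{16}\int_4^{4T/3}P(w_f>y)\,dy-\Xi_1\ge\frac9{16}P\{\min(w_f,T)-4\}_+-\Xi_1 .
\end{equation}
Since $z'\ge8/9$ on $[3,\infty)$, we have $z(w)\ge z_3(w)+\frac89(w-3)_+$. Combining \eqref{eq:small} with $8/9$ times \eqref{eq:large} proves \eqref{eq:dev} for $\Xi=\Xi_0+\Xi_1$. The bound on $\mathbb E\,\Xi$ follows because $\log U\le T\log(eU/T)$.

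\emph{Step 5: retained orders.} If $k\in\hat\Gamma_n$ and $k<K$, the definition of $\hat k$ gives
\[
\ell_n(2K)-\delta_n(2K)\le\ell_n(\hat k)-\delta_n(\hat k)\le\ell_n(k)+\log(1/\alpha).
\]
On $\mathcal E_R$ we have $\delta_n(2K)\le C\log(nR)$, which proves \eqref{eq:D}. The midpoint $(\hat f_k+g^*)/2$ belongs to $\M_{2K}$, so on $\mathcal E_R$
\[
nP_nz(w_{\hat f_k})=\sum_{i\le n}\log\frac{\hat f_k(X_i)+g^*(X_i)}{2\hat f_k(X_i)}\le\Lambda(2K,k)\le D .
\]
By \eqref{eq:dev}, $P\min(w_{\hat f_k},T)\le2D/n+2\Xi$. Finally $\Delta_k\le PW_k$, and pointwise
\[
W_k\le\min(w_{\hat f_k},T)+(W_k)_+1\{W_k>T\text{ or }|x|>R\}.
\]
This proves \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Apply the lemma with $R^2=\max\{1,Q(\beta/(2n))\}$ and $T=U$. Then $P(|X|>R)\le\beta/(2n)$, so $\mathbb P(\mathcal E_R)\ge1-\beta/2$. As $Q$ is nonincreasing, $R^2\le1+2nS_P(1/n)/\beta$. By \eqref{eq:envelope}, $W_k\le T$ on $|x|\le R$, and the last term of \eqref{eq:master} is at most $C_0S_P(1/n)$. Markov's inequality gives $\Xi\le C(R^2+\log n)/(\beta n)$ with probability at least $1-\beta/2$. Since $D\le C(R^2+\log n)+\log(1/\alpha)$ and $\Delta_K=0$, \eqref{eq:res} follows.
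\end{proof}

Together, Theorems~\ref{thm:cov} and~\ref{thm:res} give $\hat k_L=k_0$ with probability at least $1-\alpha-\beta$ whenever $k_0=1$ or $\Delta_{k_0-1}$ exceeds the right side of \eqref{eq:res}. For fixed $P$, that right side tends to zero for every $\beta$. Thus, if only pointwise asymptotic coverage is required, as in \citet{casa}, the interval may be cut off anywhere above $\hat k_L$, even down to a single order.

We now ask whether another valid set could do better. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\Phi(0)=0$ and $\Phi(t)/t\to\infty$ as $t\to\infty$. Define
\[
\mathcal P_\Phi=\{P:P\Phi(|X|^2)\le1\},\qquad s_\Phi(\epsilon)=\epsilon\,\Phi^{-1}(1/\epsilon),\qquad\gamma=\limsup_{t\to\infty}\frac{\log\Phi(t)}t .
\]
The case $\gamma=0$ describes classes that allow tails heavier than Gaussian. Jensen's inequality gives $S_P\le s_\Phi$ for $P\in\mathcal P_\Phi$. The \emph{resolution} of a possibly randomized set $\Gamma\subseteq\mathcal K$, based on $n$ observations, is
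\[
r_n(\Gamma)=\inf\Big\{r\ge0:\sup_{P\in\mathcal P_\Phi}\mathbb P(\Delta_k>r\text{ for some }k\in\Gamma)\le\beta\Big\}.
\]
Let $r_n^*$ be the infimum of $r_n(\Gamma)$ over all $\Gamma$ such that $\mathbb P(k_0\in\Gamma)\ge1-\alpha$ for every $P\in\mathcal P_\Phi$.

\begin{theorem}\label{thm:minimax}
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $n\to\infty$.

\emph{(i)} If $\gamma<\kappa$, then in every dimension $r_n^*\asymp r_n(\hat\Gamma_n)\asymp\Phi^{-1}(n)/n$.

\emph{(ii)} If $\gamma=0$ and the components are spherical, in particular if $\gamma=0$ and $d=1$, then
\[
r_n^*=\{\kappa+o(1)\}\,s_\Phi\Big(\frac1n\log\frac{1-\alpha}\beta\Big),\qquad
r_n(\hat\Gamma_n)\le\{\kappa+o(1)\}\,s_\Phi\Big(\frac1n\log\frac1\beta\Big).
\]
The first value is attained by reporting $\{K\}$ with probability $\alpha-1/n$, independently of the data, and otherwise reporting \eqref{eq:mscs} with $1/n$ in place of $\alpha$.
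\end{theorem}

\begin{proof}
For a constant $a>0$, write $\rho^2=\Phi^{-1}(n/a)$. Then $s_\Phi(a/n)=a\rho^2/n$ and
\begin{equation}\label{eq:rho}
\rho\to\infty,\qquad\rho^2=o(n),\qquad\log n\le\{\gamma+o(1)\}\rho^2 .
\end{equation}

\emph{Step 1: lower bound.} Take $a=\log\{(1-\alpha)/\beta\}$ and $\eta\in(0,1)$. Let $\phi_-$ and $\phi_+$ be the densities of $N(0,\vl I)$ and $N(0,\vu I)$. As $\gamma<\infty$, dominated convergence provides $\sigma^2\in(0,\vl)$ such that $P_0=N(0,\sigma^2I)$ satisfies $P_0\Phi(|X|^2)\le\eta$. For every $m\in\mathbb R^d$,
\[
P_0\{\phi_-(\cdot-m)/\phi_-\}=\exp\{|m|^2(\sigma^2-\vl)/(2\vl^2)\}\le1 .
\]
Every $g\in\M_K$ is an average of translates of $\phi_-$, so $P_0\log(g/\phi_-)\le\log P_0(g/\phi_-)\le0$. Thus $k_0=1$ under $P_0$. Moreover, $\phi_-$ is the only maximizer of $P_0\log f$ over $\M_1$, since the optimal mean is zero and $v\mapsto\log v+\sigma^2/v$ is strictly increasing on $[\vl,\vu]$.

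Let $H$ be uniform on $\{\rho-1\le|x|\le\rho\}$, and put
\[
P=(1-\epsilon)P_0+\epsilon H,\qquad\epsilon=(1-\eta)a/n .
\]
Then $P\Phi(|X|^2)\le\eta+\epsilon\Phi(\rho^2)=1$, so $P\in\mathcal P_\Phi$. Since $\epsilon\rho^2\to0$, we have $P\log f\to P_0\log f$ uniformly over $\M_1$. By compactness, the parameters of the best single Gaussian for $P$ converge to those of $\phi_-$. Hence, under $P$,
\[
L_1\le(1-\epsilon)P_0\log\phi_--\epsilon\rho^2\{1/(2\vl)-o(1)\}.
\]
On the other hand, the mixture $(1-\epsilon)\phi_-+\epsilon\phi_+$ shows that
\[
L_K\ge(1-\epsilon)P_0\log\phi_-+\log(1-\epsilon)+\epsilon\{\log\epsilon-\rho^2/(2\vu)-C\}.
\]
Subtracting and using \eqref{eq:rho}, we get $\Delta_1\ge(1-\eta)\{\kappa-\gamma-o(1)\}s_\Phi(a/n)$.

Let $\Gamma$ have coverage $1-\alpha$ under $P_0$. As $P^{\otimes n}\ge(1-\epsilon)^nP_0^{\otimes n}$, under $P$ we have
\[
\mathbb P(1\in\Gamma)\ge(1-\epsilon)^n(1-\alpha)\longrightarrow e^{-(1-\eta)a}(1-\alpha)>\beta .
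\]
So $r_n^*\ge\Delta_1$ for large $n$. Letting $\eta\to0$ yields
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\,r_n^*/s_\Phi(a/n)\ge\kappa-\gamma .
\end{equation}
Concavity of $\Phi^{-1}$ gives $s_\Phi(a/n)\asymp\Phi^{-1}(n)/n$. Part (i) now follows from \eqref{eq:rho}, \eqref{eq:lower} and Theorems~\ref{thm:cov} and~\ref{thm:res}.

\emph{Step 2: sharp upper bound.} Assume the conditions of (ii). Let $a>0$ be arbitrary, and compute $\hat\Gamma_n$ either with $\alpha$ or with $1/n$ in its place. We show that, for every $\eta>0$,
\begin{equation}\label{eq:claim}
\limsup_{n\to\infty}\sup_{P\in\mathcal P_\Phi}\mathbb P\Big\{\max_{k\in\hat\Gamma_n}\Delta_k>(\kappa+\eta)s_\Phi(a/n)\Big\}\le e^{-a}.
\end{equation}
All estimates below are uniform in $P$ and hold for large $n$. By \eqref{eq:rho} with $\gamma=0$, we can choose $\nu=\nu_n\to\infty$ with $\nu^5(\rho+\log n)=o(\rho^2)$. Apply Lemma~\ref{lem:main} with
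\[
R=\nu\rho,\qquad T=\rho^2/\nu .
\]
Convexity gives $P(|X|>R)\le1/\Phi(\nu^2\rho^2)\le a/(\nu^2n)$, so $\mathbb P(\mathcal E_R)\to1$. Also $D=O(\log n)$ and
\[
\mathbb E\,\Xi\le C(\rho^2\nu^{-1}\log\nu+\log n)/n=o(\rho^2/n).
\]
The first two terms of \eqref{eq:master} are therefore $o_p(s_\Phi(a/n))$.

It remains to treat the last term. Put $R_0^2=T/(2\kappa)$, so that $R_0\to\infty$ and $R_0\le R$. By \eqref{eq:envelope}, $W_k\le T$ on $|x|\le R_0$, and $(W_k)_+\le\{\kappa+o(1)\}|x|^2$ on $|x|>R_0$. Consequently the set $G_k=\{x:W_k(x)>T\text{ or }|x|>R\}$ lies in $\{|x|>R_0\}$. The last term of \eqref{eq:master} is then at most $\{\kappa+o(1)\}s_\Phi(a/n)$ as soon as
\begin{equation}\label{eq:G}
P(G_k)\le a/n .
\end{equation}

If $P(|X|>R_0)\le a/n$, then \eqref{eq:G} always holds. Otherwise, with probability at least $1-e^{-a}$ some observation $x_0$ has $|x_0|>R_0$. Suppose that this occurs together with $\mathcal E_R$, and let $k\in\hat\Gamma_n$, $k<K$. The density $(1-1/n)\hat f_k+\phi_+/n$ belongs to $\M_{2K}$, so \eqref{eq:D} gives
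\[
\log\frac{\phi_+(x_0)}{n\hat f_k(x_0)}+(n-1)\log(1-1/n)\le D .
\]
Thus $\log\hat f_k(x_0)\ge\log\phi_+(x_0)-C\log n$. Let $\pi$ and $v$ be the weight and variance of the component that contributes most to $\hat f_k(x_0)$, and put $\kappa'=(1/v-1/\vu)/2\ge0$. On $|x|\le R$, the log-density of this spherical component differs from $-|x|^2/(2v)$ by at most $CR$. It follows that
\[
\log(1/\pi)+\kappa'R_0^2\le C(R+\log n).
\]
Bounding $\hat f_k$ below by the same weighted component, we find for all $|x|\le R$ that
\[
W_k(x)\le\log(1/\pi)+\kappa'R^2+CR\le C\,\frac{R^2}{R_0^2}(R+\log n)\le C\nu^4(\rho+\log n)\le T .
\]
Hence $G_k=\{|x|>R\}$, and \eqref{eq:G} holds for all these $k$ at once. This proves \eqref{eq:claim}.

\emph{Step 3: conclusion.} For $a\ge a_0>0$ we have $s_\Phi(a/n)\le(a/a_0)s_\Phi(a_0/n)$. Letting $a\downarrow\log(1/\beta)$ and $\eta\downarrow0$ in \eqref{eq:claim} gives the bound on $r_n(\hat\Gamma_n)$. By Theorem~\ref{thm:cov}, the randomized set misses $k_0$ with probability at most $(\alpha-1/n)+1/n=\alpha$. Since $\Delta_K=0$, it satisfies \eqref{eq:claim} with $(1-\alpha)e^{-a}$ on the right. Letting $a\downarrow\log\{(1-\alpha)/\beta\}$ and $\eta\downarrow0$ gives an upper bound that matches \eqref{eq:lower}.
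\end{proof}

The constant has a direct interpretation. A fraction $a/n$ of the distribution goes unobserved with probability about $e^{-a}$. It can carry a second moment of $s_\Phi(a/n)$, and fitting it with the narrowest instead of the widest component costs $\kappa$ per unit of second moment. Part (ii) says that all other sources of error, including singular and nonunique pseudo-true parameters, are of smaller order in the worst case. The distributions used in the lower bound have positive densities and all moments, so the theorem is unchanged if C1 is imposed.

\section{Examples}\label{sec:examples}

The set $\hat\Gamma_n$ does not depend on $\Phi$ or $\beta$, so one procedure attains all the rates below. We write $a=\log\{(1-\alpha)/\beta\}$. The rates hold in any dimension, and the constants refer to univariate or spherical components.

\paragraph{Polynomial moments.} The class $P|X|^q\le B$, with $q>2$, corresponds to $\Phi(t)=t^{q/2}/B$. Here
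\[
r_n^*\sim\kappa B^{2/q}(a/n)^{1-2/q},
\]
and $q=4$ gives \eqref{eq:headline}. For $q>4$ the set excludes orders whose loss is much smaller than $n^{-1/2}$, the usual sampling error of an average log-likelihood.

\paragraph{Exponential tails.} The function $\Phi(t)=\cosh(\sqrt t/\tau)-1$ is convex, because its power series has nonnegative coefficients. It gives $r_n^*\sim\kappa\tau^2a(\log n)^2/n$.

\paragraph{Sub-Gaussian tails.} For $\Phi(t)=e^{t/\tau^2}-1$ we have $\gamma=\tau^{-2}$. If $\kappa\tau^2>1$, part (i) of Theorem~\ref{thm:minimax} gives $r_n^*\asymp(\log n)/n$, so the logarithm cannot be removed.

\section{Discussion and future directions}\label{sec:discussion}

Finite-sample coverage of the KL-optimal order requires neither a correct model nor regular pseudo-true parameters. It follows from the freedom to add a component of arbitrarily small weight. In the Gaussian model it is achieved by a penalized likelihood ratio whose resolution adapts optimally to the tails of the data.

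Several questions remain. The penalty \eqref{eq:penalty} is larger than that of the BIC and can be expected to be conservative in small samples, which we have not studied numerically. The set \eqref{eq:bayes}, with the prior used in the proof of Theorem~\ref{thm:cov}, is contained in $\hat\Gamma_n$ and shares all its guarantees, at the cost of an integral. We have not determined the exact constant for nonspherical components or for sub-Gaussian classes. Nor do we claim that the bound $(\log n)/n$ is optimal when $\gamma\ge\kappa$, or when the data are known to follow a Gaussian mixture. Finally, the coverage result applies to skewed and heavy-tailed components, and it would be useful to find the corresponding minimax resolution.

\end{document}
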